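# Deconvolution Over Measures by Neighborhood Exchange: Rates Without Separation and a Sharp Radius for the Gaussian Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex problem of fitting a nonnegative measure to blurred data. Following a suggestion of Eftekhari and Thompson, we replace the points inserted by the conditional gradient and exchange methods with $\delta$-neighborhoods, and we re-optimize one neighborhood per iteration. For a Gaussian window of standard deviation $\sigma$ and a small target accuracy $\epsilon$, the critical radius is
$$\delta_*=\frac2\pi\,\sigma\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon).$$
If $\delta$ exceeds $\delta_*$ by a fixed factor, the window is sampled finely enough and the mass stays bounded, then the method converges linearly down to an error $O(\epsilon)$. This holds for arbitrary data, with no separation or non-degeneracy assumption. If $\delta$ is below $\delta_*$ by a fixed factor then, for the unsampled window with worst-case data and initialization, every descent method that alters one neighborhood per step needs a number of steps superpolynomial in $\log(1/\epsilon)$.

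For low-pass Fourier measurements, every radius gives a linear rate relative to the objective value of any Rayleigh-regular signal, however close its spikes are. For least squares on a cube or torus of any fixed dimension, we deduce algorithms whose arithmetic cost is nearly linear in the number of measurements and polylogarithmic in $1/\epsilon$. They solve the finely sampled Gaussian problem, and they fit Fourier data as well as any feasible signal of fixed Rayleigh regularity does.

## 1. Introduction

Our subject is the program
$$\min_x\ L(\Phi x-y)\quad\text{subject to}\quad \|x\|_{TV}\le1,\quad x\in B_+(\mathbb I).\tag{1}$$
The set $\mathbb I$ is a compact subset of $\mathbb R^d$ or of a flat torus, and $B_+(\mathbb I)$ is the cone of finite nonnegative Borel measures on it. The dictionary $\Phi:\mathbb I\to\mathbb C^m$ is continuous, and $\Phi x=\int\Phi(t)\,x(dt)$. We assume that, for some $\gamma\ge1$ and all $z,z'$, the loss satisfies
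$$\frac{\|z-z'\|_2^2}{2\gamma}\le L(z)-L(z')-\operatorname{Re}\langle\nabla L(z'),z-z'\rangle\le\frac\gamma2\|z-z'\|_2^2.\tag{2}$$
Except where we count operations, $\mathbb C^m$ may be replaced by a Hilbert space.

Eftekhari and Thompson [1] proved that the fully-corrective conditional gradient method (CGM) for Program (1) coincides with the exchange method (EM) for its dual. Both have error $O(1/l)$ after $l$ iterations. Noting that these methods produce clusters of spurious spikes, they proposed to impose the dual constraints on $\delta$-neighborhoods of the selected points and to approximate $\Phi$ locally there [1, Section 8]. They left the analysis of such variants open.

Linear rates have since been published for CGM and EM [4, 5, 6]. They are asymptotic, they require a non-degenerate solution, and their constants depend on that solution. They therefore give no uniform guarantee when spikes are close together or very unequal in size, which is the regime of interest in super-resolution.

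**Contribution.** We show that working with neighborhoods removes this dependence for both dictionaries used as examples in [1]. We analyze a variant that re-optimizes a single neighborhood at a time, so that its subproblems do not grow.

1. For a finely sampled Gaussian window and a radius above $\delta_*$, the method contracts from the first iteration down to an error $O(\epsilon)$, for arbitrary data (Theorem 1).
2. The radius $\delta_*$ is sharp for purely local descent methods, including the constant $2/\pi$ (Theorem 2).
3. For Fourier measurements and a Rayleigh-regular reference signal, any radius gives a linear rate that is independent of separation and amplitudes (Theorem 3).
4. For least squares, the corresponding accuracy is attained in nearly linear time in every fixed dimension (Theorem 4).

**Outline.** Section 2 describes the two dictionaries and Section 3 the method. Sections 4 and 5 state the results, and Section 6 compares them with earlier work. Section 7 explains the mechanism behind them, and Section 8 lists open questions. The proofs are in the appendices.

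## 2. Motivation

In deconvolution, $y$ is a noisy copy of $\Phi\dot x$ for a sum of spikes $\dot x$. In imaging, the spikes may be numerous, and their blurred images may overlap across the whole field of view. We measure length in units of the width of the blur. The letter $C$ denotes constants that depend only on $d$, and on the number $c$ where one appears.

**Gaussian window.** Let $\phi(t)=\pi^{-d/4}e^{-|t|^2/2}$, so that $\sigma=1$. We call $\Phi$ *$\epsilon$-Gaussian* on $\mathbb I\subset\mathbb R^d$ if
$$\left|\operatorname{Re}\langle\Phi(s),\Phi(t)\rangle-e^{-|s-t|^2/4}\right|\le\epsilon\qquad(s,t\in\mathbb I).\tag{3}$$
The unsampled dictionary $\Phi(t)=\phi(\cdot-t)\in L^2(\mathbb R^d)$ satisfies (3) with $\epsilon=0$. For $\mathbb I\subset[0,D]^d$, a pitch $h\le1$ and a margin $R\ge0$, the sampled dictionary is
$$\Phi(t)=\big[h^{d/2}\phi(t-s_j)\big]_{j=1}^m,\qquad\{s_j\}=h\mathbb Z^d\cap[-R,D+R]^d.\tag{4}$$
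Its Gram kernel is $e^{-|s-t|^2/4}\,h^d\pi^{-d/2}\sum_je^{-|s_j-(s+t)/2|^2}$. By Poisson summation, (3) holds with
$$\epsilon=C\big(e^{-\pi^2/h^2}+e^{-R^2}\big).\tag{5}$$
Two samples per standard deviation already give $e^{-\pi^2/h^2}<10^{-17}$.

**Fourier measurements.** On the torus $G=(\mathbb R/P\mathbb Z)^d$, write $\hat\nu(\omega)=\int e^{-\mathrm i\omega\cdot t}\nu(dt)$ for $\omega\in\Gamma=(2\pi/P)\mathbb Z^d$. With $P=2\pi n$ and $m=(2n+1)^d$, the low-pass dictionary is
$$\Phi(t)=m^{-1/2}\big[e^{-\mathrm i\omega\cdot t}\big]_{\omega\in\Gamma,\ |\omega|_\infty\le1}.\tag{6}$$
For an integer $r\ge1$, we call $\dot x\in B_+(G)$ *$r$-regular* if every ball of radius $C_0r$ contains at most $r$ points of its support. The constant $C_0=C_0(d)$ is fixed in Appendix D, and we always assume $n\ge C_0r$.

This is a form of Rayleigh regularity [20, 21]. It allows $r$ spikes to be arbitrarily close and, for fixed $r$, it allows a number of spikes proportional to $m$.

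## 3. Neighborhood Exchange Method

We first fix the multiplier $\alpha\ge0$ of the mass constraint and consider
$$\min_{x\in B_+(\mathbb I)}F(x),\qquad F(x)=L(\Phi x-y)+\alpha\|x\|_{TV}.\tag{7}$$
Section 5 returns to Program (1). Given an initial measure $x^0$, we assume that
$$\|x\|_{TV}\le M\quad\text{whenever }x\in B_+(\mathbb I)\text{ and }F(x)\le F(x^0).\tag{8}$$
If $\alpha>0$, one may take $M=(F(x^0)-\inf L)/\alpha$. For (4) and (6), some finite $M$ also works when $\alpha=0$.

Let $U(u,\delta)$ be the closed ball with center $u$ and radius $\delta$, and let $S_\delta$ be the closed $\delta$-neighborhood of a set $S$. The local problem at $u$ is
$$\min_{x'\in B_+(\mathbb I)}F(x')\quad\text{subject to}\quad\operatorname{supp}(x'-x)\subseteq U(u,\delta).\tag{9}$$
Let $\Delta_x(u)\ge0$ be $F(x)$ minus the optimal value of Program (9). When $F(x)\le F(x^0)$, weak compactness and (8) show that the minimum is attained and that $\Delta_x$ is upper semicontinuous.

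> **Algorithm 1 (Neighborhood exchange for Program (7))**
>
> **Input:** $\mathbb I,\Phi,L,y,\alpha$, a radius $\delta>0$, and $x^0\in B_+(\mathbb I)$.
>
> **For** $l=1,2,\dots$, **do**
> 1. Let $u^l$ maximize $\Delta_{x^{l-1}}$.
> 2. Let $x^l$ solve Program (9) with $x=x^{l-1}$ and $u=u^l$.
> 3. *(Corrective version only, started from $x^0=0$.)* Replace $x^l$ by a minimizer of $F$ over $B_+(\operatorname{supp}x^l)$.

The *plain* version omits Step 3 and is purely local. Step 3 refits the amplitudes, as in CGM.

To relate Algorithm 1 to EM, let $y'$ be $y$ minus the contribution of $x$ outside $U(u,\delta)$, and let $L_\circ$ be the Fenchel conjugate of $L$. Up to a constant, the dual of Program (9) is
$$\max_\lambda\ \operatorname{Re}\langle\lambda,y'\rangle-L_\circ(-\lambda)\quad\text{subject to}\quad\operatorname{Re}\langle\lambda,\Phi(t)\rangle\le\alpha,\quad t\in U(u,\delta)\cap\mathbb I.$$
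This is the program proposed in [1], for one neighborhood and fixed $\alpha$. We also depart from [1] in choosing the neighborhood by its gain, instead of by the largest constraint violation.

## 4. Linear Convergence and the Sharp Radius

We compare the iterates with a reference measure $\dot x\in B_+(\mathbb I)$, such as a minimizer or the true signal. Put $S=\mathbb I$ for the plain version and $S=\operatorname{supp}\dot x$ for the corrective version. Let $k\ge1$ balls of radius $\delta$ cover $S$. For the corrective version, $k$ may thus be taken to be the number of spikes.

Throughout, $\Lambda=\log(1/\epsilon)$. The first result is proved in Appendix B.

**Theorem 1 (Convergence for the Gaussian window).** *For every $d$ and $c>2/\pi$, there are $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $\Phi$ be $\epsilon$-Gaussian on a compact set $\mathbb I\subset\mathbb R^d$, and assume (2) and (8). If $\delta\ge c\sqrt\Lambda\log\Lambda$, then*
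$$F(x^l)-F(\dot x)\le\Big(1-\frac1{C\gamma^2k}\Big)^l\big(F(x^0)-F(\dot x)\big)+CM^2\epsilon$$
*for all $l\ge0$ and all $\dot x\in B_+(\mathbb I)$ with $\|\dot x\|_{TV}\le M$. In particular, this holds for every minimizer of Program (7).*

The minimizer need not be unique, separated or even sparse. The set $\mathbb I$ may also be an arbitrarily fine grid, in which case the coherence of the resulting Lasso has no effect on the rate.

The next result shows that $2/\pi$ cannot be lowered. See Appendix C for the proof.

**Theorem 2 (Sharpness of the radius).** *Take $d=1$, the unsampled Gaussian dictionary, $L=\frac12\|\cdot\|_2^2$ and $\alpha=0$. Let $0<c<2/\pi$. For all sufficiently small $\epsilon$, there are an interval $\mathbb I$ of length $O(\Lambda^{3/2})$, data $y$ and a measure $x^0$ such that (8) holds with $M=2$, $F(x^0)-\min F\le\Lambda^2\epsilon$, and the following is true.*

*Let $0<\delta\le c\sqrt\Lambda\log\Lambda$. Suppose that $x^1,\dots,x^l\in B_+(\mathbb I)$ satisfy $F(x^i)\le F(x^0)$ and that each $x^i-x^{i-1}$ is supported in a ball of radius $\delta$. If $F(x^l)-\min F\le\epsilon$, then*
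$$l\ \ge\ \exp\Big(\frac\Lambda{40}\,e^{-\pi\delta/(2\sqrt\Lambda)}\Big)\ \ge\ \exp\Big(\frac{\Lambda^{1-\pi c/2}}{40}\Big).$$

On the same instance, Theorem 1 gives accuracy $\epsilon$ in $O(\Lambda)$ plain iterations once $\delta$ exceeds $\delta_*$ by a fixed factor. Placing the interval in $\mathbb R^d$ shows that the constant is sharp in every dimension.

Theorem 2 covers any choice of neighborhoods and local updates, but not global steps such as Step 3. The data in the example are large, of norm $O(\epsilon^{-2})$. If $\mathbb I$ is allowed to be a finite grid, noiseless data suffice.

For Fourier measurements, regularity of the reference measure removes both the error floor and the lower limit on the radius. The proof is in Appendix D.

**Theorem 3 (Convergence for Fourier measurements).** *Let $\Phi$ be given by (6), let $\mathbb I\subseteq G$ be compact, assume (2), and let $0<\delta<\pi n$. For every $y$, every $r$-regular $\dot x\in B_+(\mathbb I)$ and all $l\ge0$,*
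$$F(x^l)-F(\dot x)\le\Big(1-\frac1{\kappa\gamma^2k}\Big)^l\big(F(x^0)-F(\dot x)\big),\qquad\kappa=\big(C(1+r/\delta)\big)^{4r+2d}.$$

For fixed $d,r,\delta,\gamma$ and bounded initial error, the corrective version therefore matches the objective value of an $r$-regular signal with $k$ spikes, to within $\epsilon$, in $O(k\log(1/\epsilon))$ iterations. This bound does not involve $m$, the distances between the spikes, or their amplitudes.

For the plain version, Theorems 1 and 3 also hold in expectation if $u^l$ is drawn uniformly from $\mathbb I_\delta$. No global search is then needed.

## 5. Nearly Linear Time

Each iteration solves a convex program over measures, so iteration counts alone do not show efficiency. On a neighborhood, however, $\Phi$ is well approximated by polynomials of low degree. Below we count real arithmetic operations, comparisons, roundings and evaluations of elementary functions. See Appendix E for the proof.

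**Theorem 4 (Complexity of Program (1)).** *Fix $d$, let $L=\frac12\|\cdot\|_2^2$ and $0<\epsilon<1/2$, and put*
$$\mathcal T=Cm\log^C\big(m(2+\|y\|_2)/\epsilon\big).$$
*In each of the following cases, a deterministic algorithm returns a finitely supported measure $x$ that is feasible for Program (1).*

*(a) Let $\mathbb I=[0,D]^d$ with $D$ a positive integer, and let $\Phi$ be given by (4) with $e^{-\pi^2/h^2}+e^{-R^2}\le\epsilon$. For every $y\in\mathbb R^m$, the objective value of $x$ is within $C\epsilon$ of the optimum. The cost is at most $\mathcal T$.*

*(b) Let $\mathbb I=G$, let $\Phi$ be given by (6), and fix $r$. For every $y\in\mathbb C^m$, we have $L(\Phi x-y)\le L(\Phi\dot x-y)+\epsilon$ for all feasible $r$-regular $\dot x$. The cost is at most $C_r\mathcal T$, where $C_r$ depends only on $d$ and $r$.*

In case (b), if $y=\Phi\dot x+e$ for such an $\dot x$, then $\|\Phi(x-\dot x)\|_2\le2\|e\|_2+\sqrt{2\epsilon}$. Proposition 7 below extends this bound to frequencies beyond the cutoff, so the output is a stable super-resolved estimate.

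The power of the logarithm is large, and we make no claim about practical running times.

## 6. Related Work

CGM over measures was developed in [2, 3]. Asymptotic linear rates under non-degeneracy appear in [4, 5, 6]. Under assumptions of the same kind, methods that also move the spikes have finite, linear or quadratic convergence [7, 8, 9]. The guarantees here use a stronger local step and are uniform over the positions and amplitudes of the spikes.

Generic cutting-plane methods [13] reach high accuracy at a cost that is polynomial, but superlinear, in $m$. The same is true of the semidefinite formulation for $d=1$ [11]. The method of [12] uses the FFT to make each iteration cheap. We know of no published nearly linear bound on the total cost with polylogarithmic dependence on $1/\epsilon$. The use of a convolution kernel as a proximal metric, which enters the proof of Theorem 4(b), is due to Valkonen [10].

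The plain version of Algorithm 1 is an overlapping Schwarz method. Deriving a rate from a partition of unity is classical for elliptic problems [14, 15], and Proposition 5 adapts that argument. Lemma 6 is a relative of the IMS localization formula [16]. Schwarz preconditioners for Gaussian interpolation were studied numerically in [17], and block updates for separated spikes in [18]. Our addition is to show that the decomposition stays stable for these severely ill-posed operators, and to find the radius at which this begins. The lower bound uses the classical logarithmic-integral estimate for functions of exponential type [19].

Stability of nonnegative super-resolution is studied in [21, 22, 23]. The closest result to Proposition 7 is Morgenshtern's one-dimensional $\ell_1$ estimate [22], which requires separation at the target resolution. Our $\ell_2$ estimate needs no separation and holds in all dimensions, with a larger exponent and an unspecified density constant. Its proof combines polynomial majorants from the theory of moments [24] with Kergin interpolation [25].

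## 7. Geometric Insights

The cone $B_+(\mathbb I)$ is closed under convex combinations whose weights vary with position. If $0\le\chi\le1$, then $x+\chi\cdot(\dot x-x)$ is nonnegative. A partition of unity therefore splits the direction $\dot x-x$ into feasible local directions. What has to be controlled is the cancellation that is lost in the splitting.

Call $\chi$ a *cutoff* if it is continuous, takes values in $[0,1]$, vanishes outside $U(0,\delta)$ and has $Z=\int\chi>0$. Write $\chi_u=\chi(\cdot-u)$, and let $v_d$ be the volume of the unit ball. The next two statements are proved in Appendix A.

**Proposition 5 (Stable splitting gives a linear rate).** *Let $x\in B_+(\mathbb I)$ satisfy $F(x)\le F(x^0)$. For the corrective version, let $x$ be an iterate. Suppose that $\nu=\dot x-x$ satisfies, for a cutoff $\chi$ and some $\kappa\ge1$ and $\tau\ge0$,*
$$\frac1Z\int\|\Phi(\chi_u\nu)\|_2^2\,du\le\kappa\|\Phi\nu\|_2^2+\tau.\tag{10}$$
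*Then*
$$\int_{S_\delta}\Delta_x(u)\,du\ge\frac Z{\gamma^2\kappa}\big(F(x)-F(\dot x)-\tau\big).\tag{11}$$
*If (10) holds at every iterate and $0\le q\le Z/(\gamma^2\kappa kv_d(2\delta)^d)$, then*
$$F(x^l)-F(\dot x)\le(1-q)^l\big(F(x^0)-F(\dot x)\big)+\tau.\tag{12}$$
*The same holds if $\alpha\|x\|_{TV}$ is replaced by $\int\alpha(t)\,x(dt)$ for a continuous real function $\alpha$.*

To verify (10), we pass to frequencies. For a summable weight $w\ge0$ on $\Gamma$, let $\|\nu\|_w^2=\sum_\omega w(\omega)|\hat\nu(\omega)|^2$.

**Lemma 6 (Splitting shifts the spectrum).** *Let $U\subset G$ be a ball, $\rho$ a probability density on $\mathbb R^d$, and $\chi=1_U*\rho$, viewed as a function on $G$. For every signed measure $\nu$,*
$$\frac1{\operatorname{vol}U}\int_G\|\chi_u\nu\|_w^2\,du\le\sup_{\xi\in\Gamma}\ |\hat\rho(\xi)|^2\sum_{\omega\in\Gamma}w(\omega+\xi)|\hat\nu(\omega)|^2.$$

This suggests the value of $\delta_*$. For the Gaussian window, only frequencies up to $a\approx\sqrt\Lambda$ matter, and there $\log\hat\phi$ has slope at most $a$. We thus want $\hat\rho$ to decay like $e^{-a|\xi|}$, which makes $\rho$ analytic in a strip of half-width $a$. A bounded analytic function there decays at best roughly like $\exp(-e^{\pi|t|/(2a)})$, which reaches $\epsilon$ at $|t|=(2a/\pi)\log\Lambda$.

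For Fourier measurements the weight has a jump, and splitting moves unobserved frequencies into the band. Here nonnegativity controls those frequencies. Put
$$[\nu]_N^2=P^{-d}\sum_{|\omega|_\infty\le N}|\hat\nu(\omega)|^2,\qquad\text{so that}\qquad\|\Phi\nu\|_2^2=\frac{P^d}m[\nu]_1^2.$$
The following estimate is proved in Appendix D.

**Proposition 7 (Extrapolation without separation).** *If $\dot x$ is $r$-regular, then for all $x\in B_+(G)$ and $N\ge1$,*
$$[x-\dot x]_N\le(CN)^{2r+d}\,[x-\dot x]_1.$$

## 8. Future Directions

Our results leave out three cases: Gaussian windows at accuracies finer than the sampling error (5), Fourier problems whose reference measure is not regular, and selection by the largest constraint violation. It would also be useful to know whether global corrective steps permit a radius below $\delta_*$ for arbitrary data. Finally, a practical version of Theorem 4 needs a faster local solver, for which the prolate expansions suggested in [1] are a natural starting point.

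## References

1. A. Eftekhari and A. Thompson. Sparse inverse problems over measures: equivalence of the conditional gradient and exchange methods. *SIAM J. Optim.* 29, 2019. arXiv:1804.10243.
2. N. Boyd, G. Schiebinger and B. Recht. The alternating descent conditional gradient method for sparse inverse problems. *SIAM J. Optim.* 27, 2017.
3. K. Bredies and H. K. Pikkarainen. Inverse problems in spaces of measures. *ESAIM COCV* 19, 2013.
4. A. Flinth, F. de Gournay and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Program.* 190, 2021.
5. K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. arXiv:1904.09218.
6. K. Bredies, M. Carioni, S. Fanzon and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. arXiv:2110.06756.
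7. Q. Denoyelle, V. Duval, G. Peyré and E. Soubies. The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy. *Inverse Problems* 36, 2020.
8. L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* 194, 2022.
9. A. Hnatiuk and D. Walter. Lazifying point insertion algorithms in spaces of measures. arXiv:2508.03459.
10. T. Valkonen. Proximal methods for point source localisation. arXiv:2212.02991.
11. E. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. arXiv:1203.5871.
12. P. Catala, V. Duval and G. Peyré. A low-rank approach to off-the-grid sparse deconvolution. arXiv:1712.08800.
13. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
14. P.-L. Lions. On the Schwarz alternating method I. In *First International Symposium on Domain Decomposition Methods*, SIAM, 1988.
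15. L. Badea, X.-C. Tai and J. Wang. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. *SIAM J. Numer. Anal.* 41, 2003.
16. H. Cycon, R. Froese, W. Kirsch and B. Simon. *Schrödinger Operators.* Springer, 1987.
17. R. Yokota, L. A. Barba and M. G. Knepley. PetRBF: a parallel O(N) algorithm for radial basis function interpolation. arXiv:0909.5413.
18. P.-J. Bénard, Y. Traonmilin and J.-F. Aujol. Projected block coordinate descent for sparse spike estimation. arXiv:2402.12021.
19. P. Koosis. *The Logarithmic Integral I.* Cambridge University Press, 1988.
20. D. L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23, 1992.
21. V. I. Morgenshtern and E. Candès. Super-resolution of positive sources: the discrete setup. arXiv:1504.00717.
22. V. I. Morgenshtern. Super-resolution of positive sources on an arbitrarily fine grid. arXiv:2005.06756.
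23. A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi. Sparse non-negative super-resolution: simplified and stabilised. arXiv:1804.01490.
24. S. Karlin and W. Studden. *Tchebycheff Systems.* Interscience, 1966.
25. C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10, 1980.
26. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.
27. A. Dutt and V. Rokhlin. Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.* 14, 1993.

## Appendix A. Proofs of Proposition 5 and Lemma 6

**Proposition 5.** Let $g(t)=\alpha+\operatorname{Re}\langle\nabla L(\Phi x-y),\Phi(t)\rangle$ and $\theta=1/(\gamma^2\kappa)\le1$. The measure $x+\theta\chi_u\nu$ is feasible for Program (9). The upper bound in (2) gives
$$\Delta_x(u)\ge-\theta\int\chi_ug\,d\nu-\frac{\gamma\theta^2}2\|\Phi(\chi_u\nu)\|_2^2.$$

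The first term vanishes for $u\notin S_\delta$. This is clear for the plain version. In the corrective version, $x$ is optimal on its own support, so $g=0$ holds $x$-almost everywhere and $\int\chi_ug\,d\nu=\int\chi_ug\,d\dot x$.

Integrating over $S_\delta$ and using (10), we obtain
$$\int_{S_\delta}\Delta_x(u)\,du\ge\theta Z\Big(-\int g\,d\nu-\frac1{2\gamma}\|\Phi\nu\|_2^2-\tau\Big).$$
By the lower bound in (2), $F(\dot x)\ge F(x)+\int g\,d\nu+\frac1{2\gamma}\|\Phi\nu\|_2^2$. This proves (11).

Now $\operatorname{vol}S_\delta\le kv_d(2\delta)^d$ and $\Delta_x\ge0$. Hence $e_l=F(x^l)-F(\dot x)$ satisfies $e_{l+1}\le e_l-q(e_l-\tau)$, which gives (12). If $S=\mathbb I$ and $u^l$ is uniform on $\mathbb I_\delta$, the same recursion holds in expectation. We never used that $\alpha$ is constant. ∎

**Lemma 6.** For fixed $\omega$, the function $u\mapsto\widehat{\chi_u\nu}(\omega)$ has Fourier series $P^{-d}\sum_\xi\hat\chi(\xi)\hat\nu(\omega-\xi)e^{-\mathrm i\xi\cdot u}$. By Parseval's identity,
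$$\int_G\|\chi_u\nu\|_w^2\,du=P^{-d}\sum_\xi|\widehat{1_U}(\xi)|^2|\hat\rho(\xi)|^2\sum_\omega w(\omega+\xi)|\hat\nu(\omega)|^2.$$
The claim follows because $P^{-d}\sum_\xi|\widehat{1_U}(\xi)|^2=\operatorname{vol}U$. ∎

## Appendix B. Proof of Theorem 1

We work on a torus, where the periodized kernel is
$$K(t)=\sum_{j\in\mathbb Z^d}e^{-|t+Pj|^2/4}=\sum_{\omega\in\Gamma}w(\omega)e^{\mathrm i\omega\cdot t},\qquad w(\omega)=\Big(\frac{2\sqrt\pi}P\Big)^de^{-|\omega|^2}.$$
Write $\|\nu\|_K^2=\|\nu\|_w^2=\iint K(s-t)\,\nu(ds)\nu(dt)$.

**Lemma 8.** *Let $c>2/\pi$, let $\epsilon$ be sufficiently small, and let $c\sqrt\Lambda\log\Lambda\le\delta<P/2$. Suppose that $|\operatorname{Re}\langle\Phi(s),\Phi(t)\rangle-K(s-t)|\le2\epsilon$ on $\mathbb I\subseteq G$. Then there is a cutoff with $Z\ge\delta^d/C$ for which every signed measure $\nu$ on $\mathbb I$ satisfies (10) with $\kappa=C$ and $\tau=C\epsilon\|\nu\|_{TV}^2$.*

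*Proof.* Choose $\beta\in(0,\pi/2)$ and $\eta\in(0,1)$, depending only on $c$, such that
$$b=\frac{\beta c(1-\eta)}{\sqrt{1+\eta}}>1.$$
Put $a=\sqrt{(1+\eta)\Lambda}$ and $\psi(t)=\exp(-\cosh(\beta|t|))$.

*Step 1: an analytic density.* Since $\cosh$ is even, $\psi$ extends to the entire function $\exp(-\cosh(\beta\sqrt{z\cdot z}))$ on $\mathbb C^d$. For $z=t+\mathrm iv$ with $|v|\le1$, write $\sqrt{z\cdot z}=p+\mathrm iq$. Then
$$p^2-q^2=|t|^2-|v|^2,\qquad p^2+q^2\le|t|^2+|v|^2.$$
Thus $|q|\le1$ and $p^2\ge|t|^2-1$, and so $|\psi(z)|\le\exp(-\cos\beta\,\cosh(\beta p))$. Shifting the contour by $-\mathrm i\xi/|\xi|$ gives $|\hat\psi(\xi)|\le Ce^{-|\xi|}$.

Let $\rho$ be the probability density proportional to $\psi(\cdot/a)$. Then
$$|\hat\rho(\xi)|\le Ce^{-a|\xi|},\qquad\int_{|t|>(1-\eta)\delta}\rho\le C\exp\big(-\tfrac14e^{\beta(1-\eta)\delta/a}\big)\le Ce^{-\Lambda^b/4}\le\epsilon.\tag{13}$$

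*Step 2: shifting the weight.* Let $H(s)=s^2$ for $0\le s\le a$ and $H(s)=2as-a^2$ for $s>a$. This function is $2a$-Lipschitz and at most $s^2$. Therefore $|\omega+\xi|^2\ge H(|\omega|)-2a|\xi|$, and (13) gives
$$|\hat\rho(\xi)|^2e^{-|\omega+\xi|^2}\le Ce^{-H(|\omega|)}.$$
Summing over shells of unit width, we also have
$$P^{-d}\sum_{|\omega|>a}e^{-H(|\omega|)}\le C\sum_{i\ge0}(a+i+1)^de^{-a^2-2ai}\le C\epsilon.$$
Let $U=U(0,\eta\delta)$, $Z=\operatorname{vol}U$ and $\tilde\chi=1_U*\rho$. Lemma 6 and $|\hat\nu|\le\|\nu\|_{TV}$ now yield
$$\frac1Z\int\|\tilde\chi_u\nu\|_K^2\,du\le C\|\nu\|_K^2+C\epsilon\|\nu\|_{TV}^2.\tag{14}$$

*Step 3: truncation.* Let $\rho'$ be $\rho$ conditioned on $U(0,(1-\eta)\delta)$, and let $\chi=1_U*\rho'$. This is a cutoff with integral $Z$, and $\|\chi-\tilde\chi\|_{L^1}\le2\epsilon Z$ by (13). The left side of (10) equals
$$\iint\operatorname{Re}\langle\Phi(s),\Phi(t)\rangle\,A(s,t)\,\nu(ds)\nu(dt),\qquad A(s,t)=\frac1Z\int\chi_u(s)\chi_u(t)\,du\in[0,1].$$
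Replacing $\chi$ by $\tilde\chi$ changes $A$ by at most $4\epsilon$. Replacing the Gram kernel by $K\le C$ changes it by at most $2\epsilon$. So the left sides of (10) and (14) differ by at most $C\epsilon\|\nu\|_{TV}^2$. Finally, $\|\nu\|_K^2\le\|\Phi\nu\|_2^2+2\epsilon\|\nu\|_{TV}^2$. ∎

To prove Theorem 1, take $P$ so large that $\mathbb I_\delta$ embeds isometrically in $G$, that $\delta<P/2$, and that $|K(s-t)-e^{-|s-t|^2/4}|\le\epsilon$ on $\mathbb I$. The iterates have nonincreasing objective values, so $\|\dot x-x^l\|_{TV}\le2M$. Lemma 8 and (12) complete the proof. ∎

## Appendix C. Proof of Theorem 2

For the unsampled dictionary on the line,
$$\|\Phi\nu\|_2^2=\pi^{-1/2}\int e^{-\omega^2}|\hat\nu(\omega)|^2\,d\omega.$$
We construct an instance in which one Fourier coefficient has to move by at least $1$, although each local step can barely move it.

*Step 1: the instance.* Let $\Omega=\sqrt{\Lambda-2\log\Lambda}$, so that $e^{-\Omega^2}=\Lambda^2\epsilon$. Put $q=\lceil\Omega^4\rceil$, $t_j=j\pi/\Omega$, $D=t_q$ and $\mathbb I=[0,D]$. Let $x^0$ and $x^*$ be the probability measures that put mass $2^{1-q}\binom qj$ at $t_j$ for even and odd $j\in\{0,\dots,q\}$, respectively. Then
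$$\widehat{x^0}(\Omega)=1,\qquad\widehat{x^*}(\Omega)=-1,\qquad\big|\widehat{x^0}(\omega)-\widehat{x^*}(\omega)\big|=2\Big|\sin\frac{\pi\omega}{2\Omega}\Big|^q.$$

The function
$$p(t)=2\sin^2(\Omega t)\Big(\frac{\sin(t/D)}{t/D}\Big)^2$$
vanishes at every $t_j$ and is at least $\sin^2(\Omega t)$ on $\mathbb I$. It lies in $L^2$, with spectrum in $|\omega|\le2\Omega+2/D$. Hence $p=\phi*\lambda$ for a real $\lambda\in L^2$ with $\|\lambda\|_2\le C\sqrt De^{2\Omega^2}=O(\epsilon^{-2})$.

Set $y=\Phi x^*-\lambda$. Expanding the square gives
$$F(x)-F(x^*)=\tfrac12\|\Phi(x-x^*)\|_2^2+\int p\,dx,\tag{15}$$
so $x^*$ is a minimizer. If $\mathbb I$ is replaced by the grid $\{t_j\}$, everything below also holds with $p=\lambda=0$.

For $\omega=\Omega-\xi$ with $0\le\xi\le\Omega$, the inequality $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$ gives
$$e^{-\omega^2}\sin^{2q}\frac{\pi\omega}{2\Omega}\le e^{-\Omega^2+2\Omega\xi-\Omega^2\xi^2}.$$
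Integrating, and adding the tail $|\omega|>\Omega$, we find $F(x^0)-F(x^*)\le Ce^{-\Omega^2}/\Omega\le e^{-\Omega^2}$. By (15), every $x\ge0$ with $F(x)\le F(x^0)$ therefore satisfies
$$\|\Phi(x-x^*)\|_2^2\le2e^{-\Omega^2},\qquad\int\sin^2(\Omega t)\,x(dt)\le e^{-\Omega^2}.\tag{16}$$

*Step 2: the coefficient at $\Omega$ must move.* For such an $x$, let $\nu=x-x^*$. Its transform is Lipschitz with constant $D\|\nu\|_{TV}$. Suppose that $|\hat\nu(\omega_0)|\ge\max(1,\|\nu\|_{TV}/3)$ for some $\omega_0\in[0,\Omega]$. Then $|\hat\nu|\ge1/2$ within distance $1/(6D)$ of $\omega_0$, and so
$$\|\Phi\nu\|_2^2\ge e^{-\omega_0^2}/(CD).\tag{17}$$

If $\|x\|_{TV}\ge2$, then (17) applies with $\omega_0=0$ and contradicts (16). Thus (8) holds with $M=2$, and $\|\nu\|_{TV}\le3$.

If $|\hat\nu(\Omega)|\ge1$, then (17) gives $F(x)-F(x^*)\ge\Lambda^2\epsilon/(CD)>\epsilon$. Since $\hat\nu(\Omega)=2$ initially, reaching accuracy $\epsilon$ requires
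$$\big|\widehat{x^l}(\Omega)-\widehat{x^0}(\Omega)\big|\ge1.\tag{18}$$

*Step 3: each update has small spectrum on both sides of $\Omega$.* Let $\mu=x^i-x^{i-1}\ne0$ be supported in $[u-\delta,u+\delta]$. Then $\|\mu\|_{TV}\le4$ and $\|\Phi\mu\|_2^2\le8e^{-\Omega^2}$. By (16) and the Cauchy–Schwarz inequality,
$$|\hat\mu(\omega+2\Omega)-\hat\mu(\omega)|\le2\int|\sin\Omega t|\,|\mu|(dt)\le6e^{-\Omega^2/2}.\tag{19}$$

Define $f(z)=\int e^{-\mathrm i(\Omega+z)(t-u)}\mu(dt)$. This function is entire, satisfies $|f(z)|\le4e^{\delta|\operatorname{Im}z|}$, and has $|f(\xi)|=|\hat\mu(\Omega+\xi)|$ for real $\xi$. Let $H(\xi)=\Omega^2-(\Omega-|\xi|)^2$ for $|\xi|\le\Omega$, and $H=0$ elsewhere. Then
$$\int_{-\Omega}^\Omega|f(\xi)|^2e^{H(\xi)}\,d\xi\le C.\tag{20}$$
Indeed, the part with $\xi<0$ is at most $\sqrt\pi e^{\Omega^2}\|\Phi\mu\|_2^2$. For $\xi>0$, use (19) to replace $\hat\mu(\Omega+\xi)$ by $\hat\mu(\xi-\Omega)$. The main term obeys the same bound, and the error is bounded because $\int_0^\Omega e^H\le e^{\Omega^2}$.

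*Step 4: the update is small at $\Omega$ as well.* Let $\varrho=\Omega\exp(-2-\pi\delta/(2\Omega))$. Take $|z|=\varrho$ with $v=|\operatorname{Im}z|>0$, and let $\mathcal P(\xi)=v/(\pi|\xi-z|^2)$ be the Poisson kernel.

With the appropriate sign, $e^{\pm\mathrm i\delta z}f(z)$ is bounded and analytic in the half-plane containing $z$. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values. Together with Jensen's inequality and (20), this gives
$$\log|f(z)|\le\delta v+\int\mathcal P\log|f|\le\delta v+\frac12\log\Big(16+\frac Cv\Big)-\frac12\int\mathcal PH.$$
Since $|\xi-z|\le|\xi|+\varrho$,
$$\frac12\int\mathcal PH\ge\frac v\pi\int_0^\Omega\frac{2\Omega\xi-\xi^2}{(\xi+\varrho)^2}\,d\xi\ge\frac{2\Omega v}\pi\Big(\log\frac\Omega\varrho-\frac32\Big)=\delta v+\frac{\Omega v}\pi.$$

Now average over the circle $|z|=\varrho$. The mean of $v$ is $2\varrho/\pi$, and the mean of $\log(\varrho/v)$ is $\log2$. Since $\log|f|$ is subharmonic,
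$$\log|\hat\mu(\Omega)|=\log|f(0)|\le-\frac2{\pi^2}\Omega\varrho+\frac12\log\Big(C+\frac C\varrho\Big).$$

Put $X=\Lambda e^{-\pi\delta/(2\sqrt\Lambda)}\ge\Lambda^{1-\pi c/2}$. Uniformly in $\delta\le c\sqrt\Lambda\log\Lambda$, we have $\Omega\varrho=(e^{-2}+o(1))X$, and the last term above is $O(\log\Lambda)=o(X)$. Since $2/(\pi e)^2>1/40$, it follows that $|\hat\mu(\Omega)|\le e^{-X/40}$ for small $\epsilon$. With (18), this gives $l\ge e^{X/40}$. ∎

## Appendix D. Proofs of Proposition 7 and Theorem 3

**Proposition 7.** Put $\nu=x-\dot x$, $s=2r+d$, $R=C_0r$ and $b=R/(2s\sqrt d)$. The constant $C_0\ge1$ is chosen in Step 3, and no constant in Steps 1 and 2 depends on it.

Let $\psi$ be the $2s$-fold convolution of the uniform probability density on $[-b,b]^d$. It is supported in $U(0,R)$. For multi-indices with $|\beta|\le2r$, define the local moments
$$\psi_\beta(t)=\psi(t)(t/R)^\beta,\qquad\mu_\beta(u)=\int\psi_\beta(t-u)\,\nu(dt),\qquad\mathcal M=\max_\beta\|\mu_\beta\|_{L^2(G)}<\infty.$$

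*Step 1: local moments control all frequencies.* Let $f$ be a real trigonometric polynomial with spectrum in $[-N,N]^d$ and $\|f\|_{L^2(G)}=1$. Fix $u$, and list the support points of $\dot x$ in $U(u,R)$ as $t_1,\dots,t_r$, adding copies of $u$ if there are fewer than $r$. Let $z_0,\dots,z_{2r-1}$ list each $t_i$ twice. Kergin's formula reads
$$f(t)=\sum_{i=0}^{2r-1}\int_{[z_0,\dots,z_i]}f^{(i)}[t-z_0,\dots,t-z_{i-1}]+\int_{[z_0,\dots,z_{2r-1},t]}f^{(2r)}[t-z_0,\dots,t-z_{2r-1}].$$
Here $f^{(i)}$ is the $i$th derivative as a multilinear form. The integral over $[z_0,\dots,z_i]$ is taken in barycentric coordinates and has total mass $1/i!$. For $f(t)=e^{\mathrm i\omega\cdot t}$, the identity is Newton's interpolation formula with the Hermite–Genocchi form of the divided differences. It follows for our $f$ by linearity.

Let $E_i(u)=\max_{|\beta|=i}\sup_{U(u,R)}|\partial^\beta f|$. On $U(u,R)$, the last integral is bounded in absolute value by
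$$\frac{d^rE_{2r}(u)}{(2r)!}\prod_{i=1}^r|t-t_i|^2.$$
Replace that integral by this bound. The result is a polynomial $p_u$ of degree at most $2r$ with $p_u\ge f$ on $U(u,R)$ and $p_u=f$ at each $t_i$. In the variable $(t-u)/R$, the absolute values of its coefficients sum to at most
$$E(u)=\sum_{i=0}^{2r}\frac{(2dR)^i}{i!}E_i(u).$$

The function $\psi(\cdot-u)(p_u-f)$ is nonnegative and vanishes on the support of $\dot x$. Since $x\ge0$, its integral against $\nu$ is nonnegative. Hence
$$\int\psi(t-u)f(t)\,\nu(dt)\le E(u)\max_\beta|\mu_\beta(u)|.\tag{21}$$

For smooth $g$, the Sobolev inequality gives
$$\sup_{U(u,R)}|g|^2\le C\sum_{|\beta|\le d}R^{2|\beta|-d}\int_{U(u,R)}|\partial^\beta g|^2.$$
Apply this to the derivatives of $f$, integrate in $u$, and use $\|\partial^\beta f\|_{L^2}\le N^{|\beta|}$. This yields
$$\|E_i\|_{L^2}\le C(2r+1)^d(RN)^dN^i\qquad(i\le2r).$$
Also, $\sum_{i\le2r}X^i/i!\le(eX/(2r))^{2r}$ for $X=2dRN\ge2r$.

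Integrate (21) in $u$, apply the Cauchy–Schwarz inequality, and take the supremum over $f$. We obtain, with $C_1=C_1(d)$,
$$[\nu]_N\le C(2r+1)^{2d}(C_0rN)^d(edC_0N)^{2r}\mathcal M\le(C_1C_0N)^s\mathcal M.\tag{22}$$

*Step 2: local moments depend little on high frequencies.* We have $|\hat\psi_\beta|\le1$ and $|\hat\psi_\beta|=R^{-|\beta|}|\partial^\beta\hat\psi|$, where
$$\hat\psi(\omega)=\prod_{j=1}^d\Big(\frac{\sin b\omega_j}{b\omega_j}\Big)^{2s}.$$
Suppose that $b|\omega|_\infty\ge2$. On the polydisc of radius $1/b$ around $\omega$, each quotient has modulus at most $e$, and one has modulus at most $2e/(b|\omega|_\infty)$. Since $\beta!(b/R)^{|\beta|}\le1$, Cauchy's estimate gives, after enlarging $C_1$,
$$|\hat\psi_\beta(\omega)|\le\Big(\frac{2e^d}{b|\omega|_\infty}\Big)^{2s}\le\Big(\frac{C_1}{C_0|\omega|_\infty}\Big)^{2s}.\tag{23}$$
When $b|\omega|_\infty<2$, this follows from $|\hat\psi_\beta|\le1$.

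*Step 3: absorption.* By Parseval's identity, $\|\mu_\beta\|_{L^2}^2=P^{-d}\sum_\omega|\hat\psi_\beta(\omega)|^2|\hat\nu(\omega)|^2$. Split the frequencies into dyadic shells, and use (23) and then (22):
$$\mathcal M\le[\nu]_1+\sum_{i\ge0}\Big(\frac{C_1}{C_02^i}\Big)^{2s}[\nu]_{2^{i+1}}\le[\nu]_1+\mathcal M\sum_{i\ge0}\Big(\frac{2C_1^3}{C_02^i}\Big)^s.$$
With $C_0=8C_1^3$, the last sum is at most $1/2$. Hence $\mathcal M\le2[\nu]_1$, and (22) completes the proof. ∎

**Theorem 3.** Assumption (8) holds for some $M$, because the mass is one of the measurements. Let $\rho$ be the $s$-fold convolution of the uniform probability density on $[-b',b']^d$, where $b'=\delta/(2s\sqrt d)$. Then $\chi=1_{U(0,\delta/2)}*\rho$ is a cutoff with $Z=v_d(\delta/2)^d$.

Since $|\hat\rho(\xi)|\le\min(1,1/(b'|\xi|_\infty))^s$, we have $|\hat\rho(\xi)|(1+|\xi|_\infty)^s\le(1+1/b')^s$. For $\nu=\dot x-x$ with $x\ge0$, Lemma 6 and Proposition 7 give
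$$\frac1Z\int[\chi_u\nu]_1^2\,du\le\sup_\xi|\hat\rho(\xi)|^2[\nu]_{1+|\xi|_\infty}^2\le\big(C(1+r/\delta)\big)^{2s}[\nu]_1^2.$$
This is (10) with $\tau=0$. Now apply (12), absorbing the factor $4^d$ into $C$. ∎

## Appendix E. Proof of Theorem 4

Both cases reduce to one quadratic program, with the kernel $K$ of Appendix B.

**Lemma 9.** *Let $G$ be tiled by congruent cubes, called cells, of side between $1$ and $2\pi$, and let $\mathbb I$ be a union of cells. Let $g$ be $Y$-Lipschitz on $\mathbb I$ with $|g|\le Y$, where $Y\ge2$. Suppose that on each cell we are given a polynomial of degree $O(\log(Y/\epsilon))$ within $\epsilon$ of $g$. Then a finitely supported measure that minimizes*
$$Q(x)=\tfrac12\|x\|_K^2+\int g\,dx$$
*to within $C\epsilon$ over the feasible set of Program (1) can be computed in $CP^d\log^C(YP/\epsilon)$ operations.*

*Proof.* Put $M=4YP^d$ and $\epsilon'=\epsilon/(CM^2)$ with $C$ large. Let $\Lambda'=\log(1/\epsilon')$ and $\delta=\sqrt{\Lambda'}\log\Lambda'$. Below, "polylogarithmic" means at most $C\Lambda'^{\,C}$.

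*Step 1: a local polynomial model.* Shrink each cell by $\epsilon/Y$, so that the cells become disjoint, and replace $g$ by the given polynomials. Sample the periodized window on a grid of $G$ with pitch of order $1/\sqrt{\Lambda'}$, normalized as in (4). On each cell, set to zero the coordinates whose sampling points are farther away than $C\sqrt{\Lambda'}$. Replace the other coordinates by Taylor polynomials of degree $O(\Lambda')$.

By the computation leading to (5), the resulting dictionary $\Psi$ has Gram kernel within $\epsilon'$ of $K$. Moreover, $\Psi(s)$ and $\Psi(t)$ have disjoint supports when $s$ and $t$ are at distance at least $\delta$.

These changes cost $C\epsilon$ on the feasible set. We may therefore take $Q(x)=\frac12\|\Psi x\|_2^2+\int g\,dx$, with $g$ piecewise polynomial and $|g|\le2Y$.

For $\alpha\in[0,2Y]$, let $Q_\alpha=Q+\alpha\|\cdot\|_{TV}$. The zero frequency of $K$ shows that $\|\Psi x\|_2^2\ge P^{-d}\|x\|_{TV}^2$ for $x\ge0$. Thus (8) holds for $Q_\alpha$ with $x^0=0$ and the above $M$, and $\min Q_\alpha\ge-2YM$.

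*Step 2: a local problem has polylogarithmic cost.* Let $W$ be the part of the parameter set in a cube of side $O(\delta)$. Only polylogarithmically many coordinates of $\Psi$ are nonzero on $W$. Let $z$ be the contribution to these coordinates from the mass outside $W$.

We must minimize $\frac12\|\Psi\mu+z\|_2^2+\int(g+\alpha)\,d\mu$ over $\mu\in B_+(W)$, and by (8) we may require $\|\mu\|_{TV}\le M$. By the minimax theorem, the optimal value is the maximum of
$$J_W(\lambda)=\langle\lambda,z\rangle-\tfrac12\|\lambda\|_2^2+M\min\Big\{0,\ \min_{t\in W}\big(\langle\lambda,\Psi(t)\rangle+g(t)+\alpha\big)\Big\}.$$
For $W$ and each of its finite subsets, the maximizer lies in the ball $\|\lambda\|_2\le CM$.

Put $\epsilon''=\epsilon'/P^d$. Evaluating $J_W$ means minimizing polynomials in $d$ variables over polylogarithmically many boxes. Feasibility of $j$ polynomial inequalities of degree at most $q$ in $d$ variables can be decided in $(jq)^{O(d)}$ operations [26]. Bisection on the value and then on the box thus gives, at polylogarithmic cost, a point $t$ that realizes $J_W(\lambda)$ to within $\epsilon''$. This point supplies an $\epsilon''$-supergradient.

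With this oracle, the ellipsoid method visits a $2\epsilon''$-maximizer in polylogarithmically many steps. Let $T$ be the set of points returned by the oracle. The same run is valid for $J_T$, and $J_T\le J_W+\epsilon''$ at all query points. Hence $\max J_T\le\max J_W+3\epsilon''$.

It remains to solve the convex quadratic program in the $|T|$ amplitudes, again by the ellipsoid method. This gives a $4\epsilon''$-optimal measure with at most $|T|$ atoms. (This way of recovering a primal solution is standard; see [13].)

*Step 3: sweeps.* If $P<8\delta$, Step 2 minimizes $Q_\alpha$ directly. Otherwise, divide $G$ into congruent tiles of side in $[\delta,2\delta]$, with a multiple of $4$ tiles along each axis. The *block* of a tile is its union with the adjacent tiles. It contains $U(u,\delta)$ for every $u$ in the tile.

Color the tiles by their indices modulo $4$. Blocks of one color are at distance at least $\delta$, so their updates affect disjoint coordinates of $\Psi x$, and their gains add.

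In one sweep, we solve the local problem on every block, starting from the current $x$, and discard any update that increases $Q_\alpha$. We then apply all updates of the color with the largest total gain. By (11) and Lemma 8 with $c=1$, the decrease is at least
$$\frac1{4^d(2\delta)^d}\int\Delta_x(u)\,du-C\epsilon'\ \ge\ \frac1C\big(Q_\alpha(x)-\min Q_\alpha\big)-CM^2\epsilon'.$$
So $O(\Lambda')$ sweeps from $x^0=0$ minimize $Q_\alpha$ to within $\epsilon$. The cost of each sweep, and the number of atoms it creates, are at most $P^d$ times a polylogarithmic factor.

*Step 4: the mass constraint.* If the measure computed for $\alpha=0$ has mass at most $1$, return it. Otherwise, note that the zero measure is optimal for $\alpha=2Y$. Bisection then finds $\alpha_-<\alpha_+\le\alpha_-+\epsilon$ and $\epsilon$-minimizers $x_\pm$ of $Q_{\alpha_\pm}$ with $\|x_-\|_{TV}>1\ge\|x_+\|_{TV}$.

For every feasible $x'$,
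$$Q(x_\pm)+\alpha_\pm(\|x_\pm\|_{TV}-1)\le Q(x')+\epsilon.$$
Let $x$ be the convex combination of $x_-$ and $x_+$ that has mass $1$. Averaging the two inequalities with the same weights gives $Q(x)\le Q(x')+2\epsilon$. ∎

**Case (a).** Embed the cube in a torus of integer period $P=D+O(\sqrt\Lambda)$, chosen so that $K$ is within $\epsilon$ of the Gaussian kernel on $\mathbb I$. By (5), the objective of Program (1) equals $Q(x)+\frac12\|y\|_2^2$ up to $C\epsilon$ on the feasible set, where $g(t)=-\langle y,\Phi(t)\rangle$.

We may take $Y=C(2+\|y\|_2)$. Up to a negligible error, each sample contributes to the Taylor polynomials of $g$ on polylogarithmically many cells. These polynomials therefore cost at most $\mathcal T$ to compute. Since $D^d\le m$, Lemma 9 proves the claim.

**Case (b).** Put $F(x)=\frac12\|\Phi x-y\|_2^2$. Comparing weights shows that $\|\Phi\nu\|_2^2\le A\|\nu\|_K^2$ for all $\nu$, with $A=A(d)$. Conversely, if $\nu=\dot x-x$ with $\dot x$ $r$-regular and $x\ge0$, Proposition 7 gives
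$$A\|\nu\|_K^2\le C\sum_{N=1}^\infty e^{-(N-1)^2}[\nu]_N^2\le\kappa_r\|\Phi\nu\|_2^2,$$
where $\kappa_r\ge1$ depends only on $d$ and $r$.

Starting from $x=0$, repeatedly replace $x$ by a measure $x^+$ that minimizes
$$F(x)+\operatorname{Re}\langle\Phi x-y,\Phi(x'-x)\rangle+\frac A2\|x'-x\|_K^2$$
over feasible $x'$, to within $\epsilon/(2\kappa_r)$. This function majorizes $F(x')$. Testing it at $x'=x+(\dot x-x)/\kappa_r$ gives
$$F(x^+)-F(\dot x)\le\Big(1-\frac1{\kappa_r}\Big)\big(F(x)-F(\dot x)\big)+\frac\epsilon{2\kappa_r}.$$
Thus $O(\kappa_r\log((2+\|y\|_2)/\epsilon))$ repetitions suffice, simultaneously for all feasible $r$-regular $\dot x$.

After division by $A$, each repetition is an instance of Lemma 9, with cells of side $2\pi$, $Y=C(2+\|y\|_2)$ and
$$g(t)=A^{-1}\operatorname{Re}\langle\Phi x-y,\Phi(t)\rangle-(K*x)(t).$$
Its input is computed as in the nonuniform FFT (compare [27]). Expand $e^{-\mathrm i\omega\cdot t}$ about the cell centers to logarithmic degree. Then $\Phi x$ is obtained from the cellwise moments of $x$ with one FFT per monomial. The Taylor coefficients of the first term of $g$ are obtained in the same way. The term $K*x$ is expanded directly, since each atom affects only polylogarithmically many cells up to a negligible error.

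Since $P^d\le\pi^dm$, the total cost is at most $C_r\mathcal T$. ∎
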